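\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,fancybox}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\method}{\textbf{ScaleFold}}
\DeclareMathOperator{\Orth}{Orth}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bE}{\mathbf E}\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}
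\newcommand{\bO}{\mathbf O}\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bDe}{\boldsymbol\Delta}\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}

\title{ScaleFold: Diagonal Preconditioning of the Polar Factor without Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon obtains its update from the polar factor of a momentum matrix $\bM$, computed by matrix products. Equilibrating $\bM=\bD_1\bB\bD_2$ and orthogonalizing $\bB$, as MuonEq does, can shorten this computation, but it changes the answer. We prove that the change is avoidable. Our algorithm, {\method}, computes the polar factor of $\bM\in\mathbb R^{m\times n}$ itself, $m\ge n$, to spectral error $\eps$ with $\cO(\log(m\chi/\eps))$ matrix products on numbers of $\cO(\log(m\chi/\eps))$ bits, however ill-conditioned $\bD_1$ and $\bD_2$ are. When the shorter side is scaled, $\chi$ is the best condition number attainable by such a scaling. When both sides are scaled, $\chi$ measures the leading submatrices of $\bB$, and we show that it cannot be replaced by the condition number of $\bB$. The dependence on $\chi$ is optimal up to a constant factor. With no conditioning assumption at all, $\cO(\log(m/\eps))$ products suffice if $\bB$ may be perturbed by relative size $\eps$. The same method makes Jacobi preconditioning available for matrix square roots and for the inverse fourth roots used by Shampoo.
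\end{abstract}

\section{Introduction}
\label{sec:intro}

Matrix optimizers evaluate a matrix function at every update. Muon~\cite{jordan,liu} needs the polar factor of the momentum, and Shampoo~\cite{shampoo} needs inverse roots of second-moment matrices. On accelerators these functions are best computed by iterations of Newton--Schulz type, which consist of matrix products. Their length grows with the logarithm of the condition number of the input. Unequal row and column scales alone can make this number arbitrarily large.

Efforts to shorten the computation fall into two groups. \textit{(i) Better polynomials.} Polar Express~\cite{amsel} and CANS~\cite{grishina} optimize the coefficients of the iteration. They converge to the correct matrix, but their cost still depends on the conditioning of the unscaled input. \textit{(ii) Better inputs.} MuonEq~\cite{muoneq} normalizes rows (R), columns (C), or both (RC) before iterating, and Turbo-Muon~\cite{turbo} applies a related diagonal scaling. The cost then depends on the equilibrated matrix, but so does the limit. Chang et al.~\cite{muoneq} accordingly split the error into a finite-step term and a \emph{preconditioning bias}, and choose among R, C and RC by trading one against the other. The changed direction can help in training, but in the worst case it costs a factor of the dimension in iteration complexity~\cite[Appendix B.2]{puzzle}.

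Linear systems have no such trade-off, because a diagonal scaling can be undone after the solve. The polar factor of $\bD_1\bB\bD_2$, by contrast, is not determined by the scalings and the polar factor of $\bB$. This leaves a basic question open:
\begin{center}
\shadowbox{\begin{minipage}{0.92\columnwidth}
\it Can the polar factor of the original matrix be computed with a number of matrix products that depends only on the equilibrated matrix?
\end{minipage}}
\end{center}

We show that it can. Changing the singular values of a matrix leaves its polar factor fixed, so we apply a positive function that is \emph{periodic in $\log\sigma$}. This folds an arbitrarily wide spectrum into a bounded range. The function is an infinite sum of resolvents, one for each scale. After a triangular change of basis, each resolvent is almost supported on the coordinates near its own scale, and the whole sum reduces to two block-diagonal terms. The remaining difficulty is to obtain the triangular factors, which are normally computed by a long sequential elimination, from logarithmically many products.

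The paper makes three contributions. \textit{(i)} Theorem~\ref{th:main} computes the polar factor of $\bD_1\bB\bD_2$ with logarithmically many products and bits, uniformly over all positive diagonal scalings. To our knowledge it is the first bound of this kind. Theorem~\ref{th:backward} gives a backward-error version for every $\bB$, and Corollary~\ref{cor:roots} treats matrix roots. \textit{(ii)} We develop the two tools behind these results: scale folding (Theorem~\ref{th:fold}), and LU and Cholesky factorization with logarithmically many products in logarithmic precision (Theorem~\ref{th:lu}). \textit{(iii)} Proposition~\ref{prop:lower} shows that the dependence on conditioning has the optimal order, and that the smallest condition number attainable by two-sided scaling does not control the cost. Appendix~\ref{app:related} discusses the earlier work on which we build.

\section{Method}
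\label{sec:method}

\textbf{Notation and setup.} Matrices are real, and $\bM\in\mathbb R^{m\times n}$ has $m\ge n$; wide matrices are transposed first. For $\bM$ of full column rank, $\Orth(\bM):=\bM(\bM^\top\bM)^{-1/2}$ and $\kappa(\bM):=\|\bM\|_2/\sigma_{\min}(\bM)$. We write $[k]:=\{1,\dots,k\}$, and $\bA_I$ for the submatrix with rows and columns in $I$. Thus $\bA_{[k]}^{-1}$ is the inverse of the leading $k\times k$ submatrix. A \emph{scaling} is a positive diagonal matrix. The tolerance satisfies $0<\eps\le1/4$.

\textbf{Equilibrated input.} We are given
\begin{equation}
\label{eq:input}
\bM=\bD_1\bB\bD_2,\qquad \bD_1=\diag(d_1,\dots,d_m),\qquad \bD_2=\diag(e_1,\dots,e_n),\qquad \|\bB\|_2\le1 .
\end{equation}
The R, C and RC maps all produce this form once a scalar is absorbed into a scaling. Since $\Orth$ commutes with row and column permutations, we always sort so that $d_1\ge\dots\ge d_m>0$ and $e_1\ge\dots\ge e_n>0$.

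\textbf{Counting products.} A \emph{product program} is a straight-line program with two kinds of instructions. A \emph{product} multiplies two matrices, with two of the three dimensions at most $n$ and the third at most $m$. These are the shapes that occur in Newton--Schulz. An \emph{entrywise instruction} copies an entry, loads a constant, adds two entries, or multiplies an entry by a constant. The program may depend on the scalings, the dimensions, the tolerance, and a stated condition bound. It may not depend on the dense input.

\begin{definition}
\label{def:stable}
Consider a family of problems, each with a size parameter $N\ge\max\{m,4\}$. It is \emph{stably computable in $\cO(\log N)$ products} if for every constant $a\ge1$ there is a constant $a'$ for which each problem has a program with the following properties. The program has at most $a'\log N$ products and $a'mn\log N$ entrywise instructions. On every admissible input, all constants and intermediate entries are at most $N^{a'}$ in magnitude, and the output has spectral error at most $N^{-a}$. These bounds hold even if each input entry, and each entry produced by an arithmetic instruction, is perturbed by up to $N^{-a'}$.
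\end{definition}

Such a program can be run in fixed-point arithmetic with $\cO(\log N)$ bits. In our theorems $N\ge1/\eps$, so $a=1$ gives error at most $\eps$. The property is preserved when a bounded number of maps are composed: run each stage to the accuracy that the next stage tolerates in its input. Sums and products of matrices with entries of size $N^{\cO(1)}$ have the property.

\textbf{Folding the scales.} Let $\bR_1,\bR_2\in\mathbb R^{n\times n}$ be upper triangular, let $\bDe=\diag(\delta_1,\dots,\delta_n)$ with $\delta_1\ge\dots\ge\delta_n>0$, and fix a period $q>1$. For $k\in\mathbb Z$, define
\begin{equation}
\label{eq:windows}
I_k:=\{i:q^{k-1}<\delta_i\le q^{k+1}\},\qquad
\bT_k:=(\bR_1)_{I_k}\,(q^{-k}\bDe_{I_k})\,(\bR_2)_{I_k}^\top .
\end{equation}
The diagonal entries of the middle factor lie in $(1/q,q]$. The windows $I_k$ with $k$ even partition $[n]$ into intervals, and so do those with $k$ odd. Placing each $\bT_k$ in rows and columns $I_k$ therefore gives two block-diagonal matrices $\bT_{\rm even}$ and $\bT_{\rm odd}$. We set
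\begin{equation}
\label{eq:fold}
\textbf{Fold}_q(\bR_1,\bDe,\bR_2):=\phi(\bT_{\rm even})+\phi(\bT_{\rm odd}),\qquad
\phi(\bA):=\bA(\bI+\bA^\top\bA)^{-1}.
\end{equation}

\begin{algorithm}[H]
\caption{{\method}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bD_1,\bB,\bD_2$ as in \eqref{eq:input}, a bound $\chi\ge\max_{k\le n}\|\bB_{[k]}^{-1}\|_2$, tolerance $\eps$
\STATE Factor $\bB=\bL\bU$, with $\bL\in\mathbb R^{m\times n}$ lower trapezoidal and $\bU$ unit upper triangular
\STATE $\bX=\bD_1\bL(\bD_1)_{[n]}^{-1}$, \quad $\bDe=(\bD_1)_{[n]}\bD_2$, \quad $\bY^\top=\bD_2^{-1}\bU\bD_2$, \quad $\kappa=\sqrt{2n}\,\chi$
\STATE Compute Cholesky factorizations $\bX^\top\bX=\bR_1^\top\bR_1$ and $\bY^\top\bY=\bR_2^\top\bR_2$
\STATE $\bF=\textbf{Fold}_q(\bR_1,\bDe,\bR_2)$ with $q=(16n\kappa^2/\eps)^2$
\STATE Compute $\bW\approx\Orth(\bF)$ by Newton--Schulz
\RETURN $\bX\,(\bR_1^{-1}\bW\bR_2^{-\top}\bY^\top)$
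\end{algorithmic}
\end{algorithm}

\begin{remark}
Line 3 is carried out entrywise, with multipliers $d_i/d_j\le1$ and $e_j/e_i\le1$. The scalings enter only through these ratios, the sorting order, the windows, and the numbers $q^{-k}\delta_i$. Only three products involve the long dimension $m$. If only the columns are scaled, lines 2--3 are skipped and $\bX=\bB$, $\bDe=\bD_2$, $\bY=\bI$.
\end{remark}

\section{Analysis}
\label{sec:analysis}

Section~\ref{sec:fold} justifies line 5 of Algorithm~\ref{alg:main}. Section~\ref{sec:lu} implements lines 2 and 4 by products. Section~\ref{sec:main} combines the two and states the guarantees for each form of equilibration.

\subsection{Why distant scales can be orthogonalized separately}
\label{sec:fold}

\begin{theorem}
\label{th:fold}
Let $\bR_1,\bR_2\in\mathbb R^{n\times n}$ be upper triangular with singular values in $[1/\kappa,\kappa]$, and let $\bDe$ be any scaling with nonincreasing diagonal. If $q\ge(12n\kappa^2)^2$, then $\bF=\textbf{\textup{Fold}}_q(\bR_1,\bDe,\bR_2)$ has singular values in $[1/(4\sqrt q),4]$, and
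\[
\bigl\|\Orth(\bF)-\Orth(\bR_1\bDe\bR_2^\top)\bigr\|_2\le\frac{8n\kappa^2}{\sqrt q}.
\]
The proof is in Appendix~\ref{app:fold}.
\end{theorem}

\begin{remark}
Neither bound involves $\bDe$. The bias of row or column normalization is fixed by the input. The error of folding is instead controlled by $q$, and halving it costs only $\cO(1)$ further Newton--Schulz steps on $\bF$.
\end{remark}

\subsection{Triangular factorization as pipelined inversion}
\label{sec:lu}

\begin{theorem}
\label{th:lu}
Let $\bB\in\mathbb R^{n\times n}$ satisfy $\|\bB\|_2\le1$ and $\|\bB_{[k]}^{-1}\|_2\le\chi$ for all $k\in[n]$. Write $\bB=\bL\bU$ with $\bL$ lower triangular and $\bU$ unit upper triangular. Then $\bL^{\pm1}$ and $\bU^{\pm1}$ have Frobenius norm at most $\sqrt{2n}\,\chi$ and are stably computable in $\cO(\log(n\chi/\eps))$ products. If $\bB$ is symmetric positive definite, its Cholesky factor and the inverse of that factor are stably computable at the same cost. The proof is in Appendix~\ref{app:lu}.
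\end{theorem}

\begin{remark}
Recursive block elimination has $\log n$ levels, each waiting for an inversion at the level above. Running them in turn multiplies the number of sequential products by $\log n$. Our proof deforms the identity into an embedding of the input and lets all levels follow this path at once, each with a short delay. Errors are measured in a metric that elimination does not expand, so they add across levels and are not amplified.
\end{remark}

\subsection{Guarantees for the C, R and RC forms}
\label{sec:main}

\begin{theorem}[Preconditioning without bias]
\label{th:main}
The following bounds hold with constants independent of the scalings.

\textit{(i) Factored input.} Let $\bM=\bX\bDe\bY^\top$, where $\bDe$ is any scaling and $\bX\in\mathbb R^{m\times n}$, $\bY\in\mathbb R^{n\times n}$ have singular values in $[1/\kappa,\kappa]$. Then $\Orth(\bM)$ is stably computable from $(\bX,\bY)$ in $\cO(\log(m\kappa/\eps))$ products.

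\textit{(ii) Two-sided scaling.} Let $\bM=\bD_1\bB\bD_2$ be as in \eqref{eq:input}, with $\|\bB_{[k]}^{-1}\|_2\le\chi$ for all $k\in[n]$. Then $\Orth(\bM)$ is stably computable from $\bB$ in $\cO(\log(m\chi/\eps))$ products.

The proof is in Appendix~\ref{app:main}.
\end{theorem}

The first part covers normalization of the shorter side: the C form for tall matrices, the R form for wide matrices, and either form for square matrices.

\begin{corollary}
\label{cor:one}
Let $\bM$ have full column rank, and suppose that $\kappa(\bM\bD)\le\kappa_\star$ for some scaling $\bD$, which need not be known. After the columns of $\bM$ are normalized, $\Orth(\bM)$ is stably computable in $\cO(\log(m\kappa_\star/\eps))$ products.
\end{corollary}

The hypothesis on leading submatrices can be dropped if the equilibrated matrix may be perturbed slightly.

\begin{theorem}[No conditioning assumption]
\label{th:backward}
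Let $\bD_1,\bD_2$ be any scalings and let $\bB\in\mathbb R^{m\times n}$ be any matrix with $\|\bB\|_2\le1$. A randomized algorithm using $\cO(\log(m/\eps))$ products on numbers of $\cO(\log(m/\eps))$ bits returns $\bO$ such that, with probability at least $1-\eps$,
\[
\bigl\|\bO-\Orth\bigl(\bD_1(\bB+\bE)\bD_2\bigr)\bigr\|_2\le\eps
\qquad\text{for some $\bE$ with }\|\bE\|_F\le\eps .
\]
\end{theorem}

\begin{remark}
The perturbation sits inside the scalings, so small rows and columns are perturbed in proportion to their own scale. If $b$ bits of each entry of $\bB$ determine $\Orth(\bM)$ to within $\eps$, then $\cO(b+\log(m/\eps))$ products compute it to within $2\eps$, with probability at least $1-\eps$.
\end{remark}

The scalings can also be unknown. In a signal-plus-noise model with arbitrary row and column scales, one application of the RC map estimates them well enough.

\begin{corollary}
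\label{cor:rc}
Let $\bM=\bD_1(\bS+\bG)\bD_2$, where $\bD_1,\bD_2$ are fixed unknown scalings, $\bS$ is a fixed unknown matrix with $\|\bS\|_2\le\mu$ for a given $\mu\ge1$, and $\bG$ has independent standard Gaussian entries. Use the row and column norms of $\bM$ as the scalings in Theorem~\ref{th:backward}. Then $\cO(\log(m\mu/\eps))$ products give $\|\bO-\Orth(\bM)\|_2\le\eps$ with probability at least $1-\eps$.
\end{corollary}

Finally, Jacobi preconditioning carries over to matrix roots, with relative accuracy in every direction.

\begin{corollary}
\label{cor:roots}
Fix an integer $j\ge1$ and let $p=\pm2^{-j}$. Let $\bA\in\mathbb R^{n\times n}$ be symmetric positive definite with diagonal part $\bD$, and suppose that $\bC:=\bD^{-1/2}\bA\bD^{-1/2}\succeq\kappa^{-1}\bI$. From $\bC$, a program with $\cO(\log(n\kappa/\eps))$ products on numbers of $\cO(\log(n\kappa/\eps))$ bits computes a symmetric $\widehat\bC$ with
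\[
(1-\eps)\bA^p\preceq\bD^{p/2}\widehat\bC\bD^{p/2}\preceq(1+\eps)\bA^p .
\]
\end{corollary}

Theorem~\ref{th:backward} and the three corollaries are proved in Appendix~\ref{app:cor}.

\section{Examples and Lower Bounds}
\label{sec:examples}

\subsection{Main Comparison}

Table~\ref{tab:compare} compares the three approaches when the shorter side is normalized. For any tolerance that is inverse polynomial in $m\kappa(\bB)$, {\method} has the target of Muon and the cost bound of MuonEq, up to a constant factor.

\begin{table}[h]
\centering
\caption{Products sufficient for spectral error $\eps$ when $\bM=\bB\bD$ and $\bB$ has unit columns. Newton--Schulz starts from the Frobenius-normalized input.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Method & Target & Products & Uniform in $\bD$\\
\midrule
Newton--Schulz on $\bM$ (Muon) & $\Orth(\bM)$ & $\cO(\log(m\kappa(\bM))+\log\log\frac1\eps)$ & no\\
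Newton--Schulz on $\bB$ (MuonEq) & $\Orth(\bB)$ & $\cO(\log(m\kappa(\bB))+\log\log\frac1\eps)$ & yes\\
{\method} & $\Orth(\bM)$ & $\cO(\log(m\kappa(\bB))+\log\frac1\eps)$ & yes\\
\bottomrule
\end{tabular}
\end{table}

The difference is visible in two dimensions. The polar factor of a $2\times2$ matrix $\bA$ with positive determinant is the rotation through the angle
\begin{equation}
\label{eq:2x2}
\arg\bigl(A_{11}+A_{22}+\mathrm i(A_{21}-A_{12})\bigr).
\end{equation}
For $\bM=\left(\begin{smallmatrix}1&0\\\delta&\delta\end{smallmatrix}\right)$, this angle tends to $0$ with $\delta$, while $\kappa(\bM)\ge1/\delta$. Row normalization gives condition number $1+\sqrt2$ and angle $\pi/8$ for every $\delta>0$. Its bias therefore tends to $2\sin(\pi/16)\approx0.39$. Corollary~\ref{cor:one}, applied to $\bM^\top$, gives error $\eps$ with $\cO(\log(1/\eps))$ products for every $\delta$.

\subsection{The Role of the Conditioning Assumption}

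\begin{proposition}
\label{prop:lower}
The following bounds hold even in exact arithmetic.

\textit{(i)} Fix any dimensions, any scalings, and $\chi\ge2$. A product program with error at most $1/2$ on all inputs admitted by Theorem~\ref{th:main}(ii) has at least $\log_2(\chi/12)$ products.

\textit{(ii)} For a square matrix $\bA$ with $\|\bA\|_2\le1$ and for $0<\delta\le1/4$, let
\[
\bB=\begin{pmatrix}\bA&-\bI\\\bI&\bA^\top\end{pmatrix},\qquad
\bB'=\begin{pmatrix}\bA\\\bI\end{pmatrix},\qquad
\bD=\begin{pmatrix}\bI&\mathbf 0\\\mathbf 0&\delta\bI\end{pmatrix}.
\]
Then $\kappa(\bB),\kappa(\bB')\le\sqrt2$. Nevertheless, a product program that approximates $\Orth(\bD\bB\bD)$, or $\Orth(\bD\bB')$, to error $1/5$ for all such $\bA$ has at least $\log_2(1/(24\delta))$ products.

The proof is in Appendix~\ref{app:lower}.
\end{proposition}

By (i), the product count in Theorem~\ref{th:main}(ii) is optimal up to a constant factor whenever $m/\eps\le\chi^{\cO(1)}$. Part (ii) separates the forms of equilibration. If the shorter side is scaled, a small $\kappa(\bB)$ makes the original polar factor cheap. If the longer side or both sides are scaled, it gives no bound at all.

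\section{Conclusion}

The polar factor and the dyadic matrix roots admit diagonal preconditioning in the sense familiar from linear systems: the cost is set by the equilibrated matrix, and the answer belongs to the original one. The trade-off between finite-step error and preconditioning bias therefore comes from feeding the normalized matrix directly to Newton--Schulz. It is not forced by computing with matrix products. Whether the same guarantee is attainable with constants small enough for routine training remains open.

\newpage
\appendix
\section*{\LARGE Appendix}

\section{Related Work}
\label{app:related}

\textbf{Preconditioned orthogonalization.} MuonEq~\cite{muoneq} and Turbo-Muon~\cite{turbo} approximate the polar factor of a rescaled matrix, and both papers identify the resulting bias. Chang et al.\ also expand $\Orth(\bM)$ to first order around the normalized matrix, in the regime where the normalized Gram matrix is close to the identity. Our results need no such closeness. CacheMuon~\cite{cache} reuses an earlier orthogonalizing transform, with an error that depends on how stale it is. For square roots, the preconditioned method of Pleiss et al.~\cite{pleiss} applies a root that is correct up to an orthogonal rotation. Corollary~\ref{cor:roots} gives the symmetric root itself for diagonal preconditioners.

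\textbf{Graded matrices.} Van der Sluis~\cite{sluis} proved that one-sided normalization nearly minimizes the condition number. Demmel and Veseli\'c~\cite{dv} and Demmel et al.~\cite{rrd} showed that Jacobi-type algorithms compute the SVD of suitable graded matrices with an \emph{accuracy} independent of the grading. Li~\cite{li97} gave corresponding perturbation bounds for the polar factor. The reduction to $\bX\bDe\bY^\top$ in lines 2--3 of Algorithm~\ref{alg:main}, and the role of leading submatrices, come from~\cite{rrd}. These algorithms proceed by pivoted elimination and sweeps of plane rotations. We show that a logarithmic \emph{number of matrix products} is also attainable independently of the grading.

\textbf{Rational iterations.} Scaled Newton iteration~\cite{higham} and Zolotarev iterations~\cite{zolo} need very few steps. Each step requires inversions or factorizations, and the number of steps or the degree still grows with $\kappa(\bM)$. Our periodic function resembles the partial fractions used there. The new point is that its infinitely many terms can be evaluated together as two block-diagonal terms.

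\textbf{Parallel factorization.} The closest predecessor of Theorem~\ref{th:lu} is Reif's work-efficient algorithm~\cite{reif}, which computes exact factorizations of several classes of integer matrices in time $\cO(\log^2n)$ on an arithmetic PRAM. We take from it, and from stream contraction~\cite{panreif}, the idea of overlapping the iterations at different levels of a recursion. Our version uses numbers of logarithmic length and only dense products and entrywise linear instructions. The metric in Lemma~\ref{lem:metric} is the classical invariant metric of the matrix half-plane. Lemma~\ref{lem:pack} is a standard use of the Ruzsa--Szemer\'edi construction~\cite{rs}. Gaussian regularization of leading submatrices follows~\cite{sst}. We include proofs of the forms that we need.

\section{Proofs of Theorem \ref{th:fold}}
\label{app:fold}

We use the following theorem of Li~\cite{li95}: for nonsingular square matrices $\bA,\bA'$,
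\begin{equation}
\label{eq:li}
\|\Orth(\bA)-\Orth(\bA')\|_2\le\frac{2\|\bA-\bA'\|_2}{\sigma_{\min}(\bA)+\sigma_{\min}(\bA')}.
\end{equation}

\begin{proof}
\textit{(i) The periodic sum.} Let $\bT=\bR_1\bDe\bR_2^\top$ and $\bPhi=\sum_{k\in\mathbb Z}\phi(q^{-k}\bT)$. The matrix $\bPhi$ has the singular vectors of $\bT$, and each singular value $\sigma$ is replaced by
\[
g(\sigma)=\sum_{k\in\mathbb Z}\frac{x_k}{1+x_k^2},\qquad x_k=q^{-k}\sigma .
\]
Some $x_k$ lies in $[q^{-1/2},q^{1/2}]$, so $g(\sigma)\ge1/(2\sqrt q)$. Also $g(\sigma)\le\sum_k\min\{x_k,1/x_k\}\le2/(1-1/q)\le3$. Hence $\Orth(\bPhi)=\Orth(\bT)$, and $\bPhi$ has singular values in $[1/(2\sqrt q),3]$.

\textit{(ii) Localizing one term.} Fix $k$ and put $\lambda_i=q^{-k}\delta_i$. The set $[n]$ consists of three consecutive, possibly empty, intervals
\[
I^+=\{i:\lambda_i>q\},\qquad I_k,\qquad I^-=\{i:\lambda_i\le1/q\}.
\]
Let $\bF_k$ equal $\phi(\bT_k)$ in rows and columns $I_k$ and zero elsewhere. We claim that
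\begin{equation}
\label{eq:local}
\|\phi(q^{-k}\bT)-\bF_k\|_2\le\kappa^2\omega_k,\qquad
\omega_k:=\max_{i\notin I_k}\min\{\lambda_i,1/\lambda_i\},
\end{equation}
where an empty maximum is zero.

For any square $\bA$, the orthogonal projector onto the graph $\{(\bx,\bA\bx)\}$ is $\binom{\bI}{\bA}(\bI+\bA^\top\bA)^{-1}(\bI\;\;\bA^\top)$. Its lower left block is $\phi(\bA)$. Put $\alpha_i=\min\{1,1/\lambda_i\}$ and $\beta_i=\min\{1,\lambda_i\}$, so that $\beta_i=\lambda_i\alpha_i$. The graph of $q^{-k}\bT$ is then the range of
\[
\bZ=\begin{pmatrix}\bR_2^{-\top}\diag(\alpha_i)\\ \bR_1\diag(\beta_i)\end{pmatrix}.
\]
Obtain $\bZ'$ from $\bZ$ by setting $\alpha_i=0$ on $I^+$ and $\beta_i=0$ on $I^-$. These two sets are disjoint, so $\|\bZ-\bZ'\|_2\le\kappa\omega_k$. Both before and after the change, $\max\{\alpha_i,\beta_i\}=1$ for every $i$. Hence both matrices have smallest singular value at least $1/\kappa$. The orthogonal projectors $\bPi,\bPi'$ onto their ranges have equal rank, so
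\[
\|\bPi-\bPi'\|_2=\|(\bI-\bPi')\bPi\|_2=\|(\bI-\bPi')(\bZ-\bZ')\bZ^\dagger\|_2\le\kappa^2\omega_k .
\]

It remains to identify the range of $\bZ'$. Since $\bR_1$ is upper triangular and $I^+$ is an initial interval, the columns in $I^+$ span $\{0\}\oplus\mathbb R^{I^+}$. Since $\bR_2^{-\top}$ is lower triangular and $I^-$ is a final interval, the columns in $I^-$ span $\mathbb R^{I^-}\oplus\{0\}$. A column in $I_k$ has its upper half supported on $I_k\cup I^-$ and its lower half on $I^+\cup I_k$. Modulo the two coordinate subspaces, we may therefore restrict both halves to $I_k$. Because $I_k$ is an interval, $(\bR_2^{-\top})_{I_k}=((\bR_2)_{I_k})^{-\top}$, and the restricted columns span the graph of $\bT_k$ in $\mathbb R^{I_k}\oplus\mathbb R^{I_k}$. The three subspaces are mutually orthogonal, and only the last contributes to the lower left block of $\bPi'$. That block is $\bF_k$, which proves \eqref{eq:local}.

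\textit{(iii) Summing the errors.} For fixed $i$, the numbers $\min\{q^{-k}\delta_i,q^k/\delta_i\}$, over those $k$ with $i\notin I_k$, form two geometric sequences with ratio $1/q$ and first term at most $1/q$. Since $\bF=\sum_k\bF_k$,
\[
\|\bPhi-\bF\|_2\le\kappa^2\sum_k\omega_k\le\frac{2n\kappa^2}{q-1}\le\frac{3n\kappa^2}{q}\le\frac1{4\sqrt q}.
\]
Together with (i), this gives the bounds on the singular values of $\bF$. Finally, \eqref{eq:li} gives
\[
\|\Orth(\bF)-\Orth(\bT)\|_2\le2\cdot\frac{3n\kappa^2}{q}\cdot\frac{4\sqrt q}{3}=\frac{8n\kappa^2}{\sqrt q}.\qedhere
\]
\end{proof}

\section{Lemmas for Theorem \ref{th:lu}}

\subsection{Lemma \ref{lem:std}}
\begin{lemma}
\label{lem:std}
Let $\bA\in\mathbb R^{n\times n}$ have singular values in $[1/N,N]$, where $N\ge\max\{n,4\}$. Then $\Orth(\bA)$ and $\bA^{-1}$ are stably computable in $\cO(\log N)$ products. So is $\bA^{-1/2}$ if $\bA$ is positive diagonal.
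\end{lemma}

\begin{proof}
Divide by $N$, so that the singular values lie in $[N^{-2},1]$. We use $k=\cO(\log N)$ steps of three classical iterations.

For the polar factor, iterate $\bX\leftarrow\bX(3\bI-\bX^\top\bX)/2$ from $\bA$. Each singular value $x$ stays in $(0,1]$, and $r=1-x^2$ is mapped to $r^2(3+r)/4\le r^2$. After $k$ steps, $r\le(1-N^{-4})^{2^k}$.

For the inverse, put $\bE=\bI-\bA^\top\bA$ and use $\bA^{-1}=\prod_{i=0}^{k-1}(\bI+\bE^{2^i})\bA^\top+\bE^{2^k}\bA^{-1}$. Form the powers by squaring, accumulate the factors $(\bI+\bE^{2^i})/2$, and multiply by $2^k$ at the end.

For the inverse square root, start from $\bY=\bA$, $\bZ=\bI$, and repeat $\bP=\bI-\bY/3$, $\bY\leftarrow\frac94\bY\bP^2$, $\bZ\leftarrow\bZ\bP$. Then $\bY_k=\bA((3/2)^k\bZ_k)^2$, and $\bY_k$ is the square of the $k$th polar iterate started at $\bA^{1/2}$. Return $(3/2)^k\bZ_k$.

In each iteration, all exact intermediate matrices have spectral norm at most $3$. While errors are below $1$, a step therefore multiplies their spectral norm by at most an absolute constant. It adds $\cO(nu)$ when entries are perturbed by $u$. Including the final rescalings, the total effect of the perturbations is $N^{\cO(1)}u$.
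\end{proof}

\subsection{Lemma \ref{lem:pack}}
\begin{lemma}
\label{lem:pack}
Any $p$ products of pairs of square matrices of order at most $b$ can be read off from one product of order at most $6p^{2/3}b$, whose factors are formed by copying entries and inserting zeros.
\end{lemma}

\begin{proof}
Pad all matrices to order $b$. Let $k\ge0$ be minimal with $6^k\ge p$. Then $3^k\le3p^{\log_63}\le3p^{2/3}$. Let $S$ be the set of the $2^k$ integers whose $k$ ternary digits all lie in $\{0,1\}$. Adding two of them produces no carry, so $y'+y''=2y$ with $y,y',y''\in S$ forces $y'=y''=y$.

Label the products by distinct pairs $(x,y)$ with $0\le x<3^k$ and $y\in S$. Use two block matrices with $2\cdot3^k$ block rows and columns. Put the left factor of product $(x,y)$ in block $(x,x+y)$ of the first, and its right factor in block $(x+y,x+2y)$ of the second. No position is used twice. An intermediate index $z$ contributes to block $(x,x+2y)$ of the product only if $z-x\in S$ and $x+2y-z\in S$. This forces $z=x+y$, so that block is the desired product.
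\end{proof}

\subsection{Lemma \ref{lem:metric}}
Call a square matrix $\bA$ \emph{accretive} if its symmetric part $\bH=(\bA+\bA^\top)/2$ is positive definite. For such $\bA$, define
\[
|\bE|_{\bA}:=\|\bH^{-1/2}\bE\bH^{-1/2}\|_2
=\sup_{\bx,\by\ne0}\frac{|\bx^\top\bE\by|}{\sqrt{(\bx^\top\bA\bx)(\by^\top\bA\by)}}.
\]
Let $\dist(\bA,\bA')$ be the infimum of $\int|\dot\bA_u|_{\bA_u}\,du$ over piecewise smooth paths of accretive matrices from $\bA$ to $\bA'$. It is symmetric and satisfies the triangle inequality.

\begin{lemma}
\label{lem:metric}
Let $\bA,\bA',\bX,\bZ$ be accretive.

\textit{(i)} Inverses and principal submatrices of accretive matrices are accretive. Inversion preserves $\dist$, and passing to a principal submatrix does not increase it.

\textit{(ii)} If $\dist(\bA,\bA')\le\rho$, then $|\bA'-\bA|_{\bA}\le e^\rho-1$ and $\bx^\top\bA'\bx\ge e^{-\rho}\bx^\top\bA\bx$ for all $\bx$. In particular, a matrix within distance $\rho$ of $\bI$ has norm at most $e^\rho$ and symmetric part at least $e^{-\rho}\bI$.

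\textit{(iii)} If $r=|\bE|_{\bA}<1$, then $\bA+\bE$ is accretive and $\dist(\bA,\bA+\bE)\le r/(1-r)$.

\textit{(iv)} If $\dist(\bX,\bZ^{-1})\le\theta\le1/4$, then the \emph{Schulz step} $\bX_+=2\bX-\bX\bZ\bX$ is accretive and $\dist(\bX_+,\bZ^{-1})\le2\theta^2$.
\end{lemma}

\begin{proof}
\textit{(i)} For a principal submatrix, restrict the supports of $\bx$ and $\by$. For inversion, put $\bx'=\bA^{-\top}\bx$ and $\by'=\bA^{-1}\by$. Then
\[
\bx^\top\bA^{-1}\bE\bA^{-1}\by=\bx'^\top\bE\by',\qquad
\bx^\top\bA^{-1}\bx=\bx'^\top\bA\bx',\qquad
\by^\top\bA^{-1}\by=\by'^\top\bA\by'.
\]
Thus $\bA^{-1}$ is accretive and $|\bA^{-1}\bE\bA^{-1}|_{\bA^{-1}}=|\bE|_{\bA}$. Inversion therefore preserves the length of every path.

\textit{(ii)} Take a path from $\bA$, and let $\ell(u)$ be its length up to time $u$. Then $|\frac{d}{du}\log(\bx^\top\bA_u\bx)|\le\ell'(u)$, so $\bx^\top\bA_u\bx/\bx^\top\bA\bx\in[e^{-\ell(u)},e^{\ell(u)}]$. It follows that $|\dot\bA_u|_{\bA}\le e^{\ell(u)}\ell'(u)$. Integrate and take the infimum over paths.

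\textit{(iii)} For $u\in[0,1]$ we have $\bx^\top(\bA+u\bE)\bx\ge(1-r)\bx^\top\bA\bx$. The segment thus has length at most $r/(1-r)$.

\textit{(iv)} Put $\bW=\bZ^{-1}$ and $\bE=\bX-\bW$, so that $\bX_+-\bW=-\bE\bZ\bE$. Let $\bH$ be the symmetric part of $\bW$. The matrix $\bH^{-1/2}\bW\bH^{-1/2}$ is the identity plus a skew-symmetric matrix, so its inverse $\bH^{1/2}\bZ\bH^{1/2}$ has norm at most $1$. By (ii),
\[
|\bX_+-\bW|_{\bW}\le|\bE|_{\bW}^2\le(e^\theta-1)^2\le1.3\,\theta^2<0.1 .
\]
Now apply (iii).
\end{proof}

\subsection{Lemma \ref{lem:pipe}}
An \emph{inversion tree} is a rooted tree that assigns matrices to its nodes as follows. The root has value $\bA$. A node $v$ with parent $u$ has a prescribed index set $I_v$, and its value is
\[
\bV_v(\bA):=\bigl(\bV_u(\bA)_{I_v}\bigr)^{-1}.
\]
By Lemma~\ref{lem:metric}(i), each map $\bV_v$ is nonexpansive for $\dist$. Also $\bV_v(\bI)=\bI$.

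\begin{lemma}
\label{lem:pipe}
Consider an inversion tree of depth $H\ge1$. Let $c=1/64$ and $0<\zeta\le c2^{-H-3}$. Let $\bI=\bA_0,\bA_1,\dots,\bA_{t_\star}=\bA$ be accretive, with $\dist(\bA_{t-1},\bA_t)\le c$. Suppose that each $\bA_t$ is supplied to within distance $\zeta$, and that every Schulz step is computed to within distance $\zeta$ of its exact result. Then all values $\bV_v(\bA)$ can be computed to within distance $(2H+1)\zeta$ in
\[
t_\star+\cO\bigl(H^2+H\log\log(1/\zeta)\bigr)
\]
rounds. In a round, a node of depth $h$ performs at most $h+1$ Schulz steps, whose arguments are available at the start of the round. The arguments and exact results of all steps lie within distance $1+\max_t\dist(\bI,\bA_t)$ of $\bI$, and the assumption on Schulz steps is needed only there.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:metric}(iv), a computed step changes an error $\theta\le1/4$ into an error of at most $2\theta^2+\zeta$.

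\textit{(i) Following the path.} At the root, let $\bY_{{\rm root},t}$ be the supplied approximation of $\bA_t$, with $\bY_{{\rm root},0}=\bI$. For a node $v$ of depth $h\ge1$ with parent $u$, put $\bZ_{v,t}=(\bY_{u,t})_{I_v}$ and $\bX_{v,0}=\bY_{v,0}=\bI$. For $t\ge1$, obtain $\bX_{v,t}$ from $\bX_{v,t-1}$ by one Schulz step with matrix $\bZ_{v,t}$. Obtain $\bY_{v,t}$ from $\bX_{v,t}$ by $h$ further steps with the same matrix. We claim that
\begin{equation}
\label{eq:inv}
\dist(\bX_{v,t},\bZ_{v,t}^{-1})\le c,\qquad
\dist\bigl(\bY_{v,t},\bV_v(\bA_t)\bigr)\le c(1-2^{-h-1}).
\end{equation}
The second bound holds at the root, and both hold at $t=0$. We use induction on $h$ and, for fixed $h$, on $t$. The second bound for the parent and nonexpansiveness give $\dist(\bZ_{v,t-1},\bZ_{v,t})\le3c$. Hence $\dist(\bX_{v,t-1},\bZ_{v,t}^{-1})\le4c$. After one step this distance is at most $32c^2+\zeta\le c$, which is the first bound.

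Each further step maps an error $\theta\le c$ to at most $\theta/32+\zeta$. Therefore
\[
\dist(\bY_{v,t},\bZ_{v,t}^{-1})\le c\,32^{-h}+2\zeta\le c\,2^{-h-1}.
\]
The bound for the parent gives $\dist(\bZ_{v,t}^{-1},\bV_v(\bA_t))\le c(1-2^{-h})$. Adding the two proves the second bound.

\textit{(ii) Scheduling.} Number the steps belonging to $(v,t)$ by $i=0,\dots,h$. Put $\tau_1=0$ and $\tau_{h+1}=\tau_h+h+1$, and perform step $i$ in round $t+\tau_h+i$. Step $0$ needs $\bX_{v,t-1}$ and $\bY_{u,t}$, and both are available after round $t+\tau_h-1$. It does not need $\bY_{v,t-1}$. Every later step follows its predecessor by one round. The schedule is therefore valid, has at most $h+1$ steps per node and round, and ends after $t_\star+\cO(H^2)$ rounds.

\textit{(iii) Final refinement.} Process the depths in increasing order, starting with $\widehat\bY_{\rm root}=\bY_{{\rm root},t_\star}$. At $v$, run Schulz steps with matrix $(\widehat\bY_u)_{I_v}$, starting from $\bY_{v,t_\star}$, and call the result $\widehat\bY_v$. Suppose that the parent has error at most $(2h-1)\zeta\le c$. By \eqref{eq:inv}, the initial distance to $((\widehat\bY_u)_{I_v})^{-1}$ is at most $2c$. Since $2\theta^2+\zeta\le\max\{4\theta^2,2\zeta\}$, the distance after $i$ steps is at most $\max\{8^{-2^i}/4,2\zeta\}$. It reaches $2\zeta$ after $\cO(\log\log(1/\zeta))$ steps, and then $\dist(\widehat\bY_v,\bV_v(\bA))\le(2h+1)\zeta$.

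Every argument and result above lies within distance $1$ of some $\bV_v(\bA_t)^{\pm1}$. Nonexpansiveness gives the last assertion of the lemma.
\end{proof}

\section{Proofs of Theorem \ref{th:lu}}
\label{app:lu}

\begin{proof}
Let $N=n\chi/\eps$ and fix a target accuracy $\eta=N^{-a}$. Implied constants may depend on $a$. For a matrix $\bA$ with nonsingular leading submatrices, let $\mathcal L(\bA)$ be the lower triangular matrix whose $k$th row is the last row of $\bA_{[k]}^{-1}$, padded with zeros. It is the unique lower triangular matrix for which $\mathcal L(\bA)\bA$ is unit upper triangular.

\textit{(i) It suffices to compute $\mathcal L(\bB)$.} We have $\bL^{-1}=\mathcal L(\bB)$ and $\bU=\mathcal L(\bB)\bB$, so both have Frobenius norm at most $\sqrt n\chi$. The $k$th column of $\bU^{-1}$ is $(-\bB_{[k-1]}^{-1}\mathbf b,1,0,\dots,0)$, where $\mathbf b$ holds the first $k-1$ entries of column $k$ of $\bB$. Since $\chi\ge1$, its norm is at most $\sqrt2\chi$. This bounds $\bU^{-1}$ and $\bL=\bB\bU^{-1}$ as claimed. Lemma~\ref{lem:std} then computes them from $\bU$.

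If $\bB=\bR^\top\bR$ is a Cholesky factorization, then $\mathcal L(\bB)=\diag(R_{kk}^{-1})\bR^{-\top}$. Its diagonal entries are $R_{kk}^{-2}=(\bB_{[k]}^{-1})_{kk}\in[1,\chi]$. Lemma~\ref{lem:std} gives the numbers $R_{kk}$, and hence $\bR^{-\top}$ and $\bR=\bR^{-\top}\bB$.

\textit{(ii) An accretive embedding.} Let $\nu$ be the power of two with $2n\le\nu<4n$. Define a skew-symmetric $\bK\in\mathbb R^{\nu\times\nu}$ by $K_{2i-1,2j}=B_{ij}=-K_{2j,2i-1}$ for $i,j\le n$, with all other entries zero. Then $\|\bK\|_2\le1$. For $k\le n$, listing the odd indices before the even ones gives
\[
\bK_{[2k]}=\begin{pmatrix}\mathbf 0&\bB_{[k]}\\-\bB_{[k]}^\top&\mathbf 0\end{pmatrix},\qquad
\bK_{[2k]}^{-1}=\begin{pmatrix}\mathbf 0&-\bB_{[k]}^{-\top}\\\bB_{[k]}^{-1}&\mathbf 0\end{pmatrix}.
\]
Let $s=\eta/(2\sqrt n\chi^2)$ and $\bA=s\bI+\bK$. The matrix $\bK_{[2k]}$ is normal, with imaginary eigenvalues of modulus at least $1/\chi$. Thus $\|\bA_{[2k]}^{-1}-\bK_{[2k]}^{-1}\|_2\le s\chi^2$. The $n\times n$ matrix with $(k,i)$ entry $\mathcal L(\bA)_{2k,2i-1}$ is therefore within $\eta/2$ of $\mathcal L(\bB)$. It remains to compute $\mathcal L(\bA)$ to accuracy $\eta/2$.

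Join $\bI$ to $\bI+\bK$ by a segment, and then decrease the coefficient of $\bI$ from $1$ to $s$. These two pieces have length at most $1$ and $\ln(1/s)$, respectively. Put $\rho=1+\ln(1/s)$, so that $e^\rho=N^{\cO(1)}$. Divide the first piece into $64$ equal parts and the second geometrically into $\lceil64\ln(1/s)\rceil$ parts. This gives points $\bA_0,\dots,\bA_{t_\star}$ as in Lemma~\ref{lem:pipe}, with $t_\star=\cO(\log N)$ and $\dist(\bI,\bA_t)\le\rho$. Each is a fixed linear combination of $\bI$ and $\bK$.

\textit{(iii) The elimination tree.} Let $\bS$ be accretive and let $b$ divide its order. There is a unique block unit lower triangular matrix $\bG_b(\bS)$, with blocks of order $b$, such that $\bG_b(\bS)\bS$ is block upper triangular. Call the diagonal blocks $\bS_1,\bS_2,\dots$ of this product the \emph{$b$-pivots} of $\bS$. The $i$th block row of $\bG_b(\bS)$, restricted to its first $ib$ columns, multiplies $\bS_{[ib]}$ to give $(\mathbf 0,\dots,\mathbf 0,\bS_i)$. Hence
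\begin{equation}
\label{eq:blockrow}
\text{block row $i$ of }\bG_b(\bS)=\bS_i\cdot\bigl(\text{last block row of }\bS_{[ib]}^{-1}\bigr),
\end{equation}
padded with zeros. Comparing diagonal blocks shows that $\bS_i$ is the inverse of the last diagonal block of $\bS_{[ib]}^{-1}$. Thus $\bS\to\bS_{[ib]}^{-1}\to\bS_i$ are two edges of an inversion tree.

Set $J=\lceil\sqrt{\log_2\nu}\rceil$, $b_j=\nu2^{-j^2}$ for $0\le j<J$, and $b_J=1$. The only pivot of level $0$ is $\bA$. The pivots of level $j+1$ are the $b_{j+1}$-pivots of the pivots of level $j$. This defines an inversion tree of depth $H=2J$. For $0\le j<J$, each of the depths $2j+1$ and $2j+2$ contains $\nu/b_{j+1}\le2^{(j+1)^2}$ nodes, whose values have order at most $b_j$.

\textit{(iv) Evaluating the tree.} Apply Lemma~\ref{lem:pipe} with $\zeta=N^{-C}$, where $C$ is a sufficiently large constant. This is allowed because $2^H\le\nu^2$. All operands lie within distance $\rho+1$ of $\bI$. By Lemma~\ref{lem:metric}(ii) and (iii), sufficiently small entrywise perturbations of size $u$ move a root value or the result of a Schulz step by distance $\cO(\nu e^{2\rho}u)$. Hence some $u=N^{-\cO(1)}$ meets the hypotheses of the lemma. Every node value is obtained with spectral error at most $e^\rho(e^{(2H+1)\zeta}-1)$. By the choice of $C$, this is below any prescribed inverse power of $N$. The number of rounds is
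\[
\cO(\log N)+\cO(\log\nu)+\cO\bigl(\sqrt{\log\nu}\,\log\log N\bigr)=\cO(\log N).
\]

In one round, depths $2j+1$ and $2j+2$ together perform at most $p_j=(4j+5)2^{(j+1)^2}$ Schulz steps of order at most $b_j$. A step consists of two successive products. Pack the first products by Lemma~\ref{lem:pack}, separately for each $j$, and take the direct sum over $j$. The resulting product has order at most
\[
\sum_{j<J}6p_j^{2/3}b_j\le6\nu\sum_{j\ge0}(4j+5)^{2/3}\,2^{\frac23(j+1)^2-j^2}=\cO(n),
\]
because the series converges. Treat the second products in the same way. By block multiplication, a round costs $\cO(1)$ products of order $n$ and $\cO(n^2)$ entrywise instructions.

\textit{(v) Assembling $\mathcal L(\bA)$.} Let $\bG^{(j)}$ be the direct sum of the matrices $\bG_{b_{j+1}}(\bS)$ over the pivots $\bS$ of level $j$. By \eqref{eq:blockrow}, it is a product of two matrices of order $\nu$ whose nonzero entries are copied from node values. By uniqueness of block elimination, for $j<k\le J$,
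\[
\bG^{(k-1)}\cdots\bG^{(j)}=\bigoplus_{\bS\text{ of level }j}\bG_{b_k}(\bS),
\]
and the corresponding pivots are those of level $k$. For each block row of the right side, both factors in \eqref{eq:blockrow} are submatrices of matrices within distance $\rho$ of $\bI$. Every such partial product therefore has norm at most $\Gamma:=\sqrt\nu e^{2\rho}=N^{\cO(1)}$.

Let $\bP_0=\bI$ and $\bP_{j+1}=\bG^{(j)}\bP_j$. The computed matrices satisfy $\widehat\bP_0=\bI$ and $\widehat\bP_{j+1}=\widehat\bG^{(j)}\widehat\bP_j+\bE_j$. By (iv), we can arrange that $\|\widehat\bG^{(j)}-\bG^{(j)}\|_2\le\xi$ and $\|\bE_j\|_2\le\xi$, for any prescribed inverse power $\xi$ of $N$. Then
\[
\widehat\bP_k-\bP_k=\sum_{j<k}\bG^{(k-1)}\cdots\bG^{(j+1)}\bigl[(\widehat\bG^{(j)}-\bG^{(j)})\widehat\bP_j+\bE_j\bigr].
\]
If $3J\Gamma^2\xi\le1$, induction gives $\|\widehat\bP_k\|_2\le2\Gamma$ and $\|\widehat\bP_k-\bP_k\|_2\le3J\Gamma^2\xi$.

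Finally, $\mathcal L(\bA)$ is obtained by multiplying the rows of $\bP_J=\bG_1(\bA)$ by the reciprocals of the scalar pivots. These reciprocals are entries of the node values at depth $2J-1$, and they are at most $e^\rho$. The assembly takes $\cO(J)$ products, and a small enough $\xi=N^{-\cO(1)}$ makes its error at most $\eta/2$. All numbers used in the computation are of size $N^{\cO(1)}$.
\end{proof}

\section{Proofs of Theorem \ref{th:main}}
\label{app:main}

\begin{proof}
\textit{(i)} Let $N=m\kappa/\eps$ and fix a target accuracy $\eta=N^{-a}$. Permute the columns of $\bX$ and $\bY$ together so that the diagonal of $\bDe$ is nonincreasing. The matrices $\bX^\top\bX/\kappa^2$ and $\bY^\top\bY/\kappa^2$ have spectra in $[\kappa^{-4},1]$, and so do their leading submatrices. Theorem~\ref{th:lu} therefore stably computes the upper triangular Cholesky factors $\bR_1$ of $\bX^\top\bX$ and $\bR_2$ of $\bY^\top\bY$, together with their inverses. Their singular values lie in $[1/\kappa,\kappa]$.

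The matrices $\bX\bR_1^{-1}$ and $\bY\bR_2^{-1}$ have orthonormal columns, and
$\bM=(\bX\bR_1^{-1})(\bR_1\bDe\bR_2^\top)(\bY\bR_2^{-1})^\top$. Hence
\[
\Orth(\bM)=\bX\bR_1^{-1}\Orth(\bR_1\bDe\bR_2^\top)\bR_2^{-\top}\bY^\top .
\]
Take $q=(16n\kappa^2/\eta)^2=N^{\cO(1)}$ and $\bF=\textbf{Fold}_q(\bR_1,\bDe,\bR_2)$. By Theorem~\ref{th:fold},
\begin{equation}
\label{eq:final}
\bigl\|\Orth(\bM)-\bX\bR_1^{-1}\Orth(\bF)\bR_2^{-\top}\bY^\top\bigr\|_2\le\eta/2 .
\end{equation}

Each of $\bT_{\rm even}$ and $\bT_{\rm odd}$ is formed by copying diagonal blocks of $\bR_1$ and $\bR_2$, multiplying entries by constants in $(1/q,q]$, and taking one product. Its norm is at most $\kappa^2q$. The two matrices inverted in \eqref{eq:fold} thus have spectra in $[1,1+\kappa^4q^2]$, and $\bF$ has singular values in $[1/(4\sqrt q),4]$. Lemma~\ref{lem:std}, with size parameter $N^{\cO(1)}$, applies to both inversions and to $\Orth(\bF)$.

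The second matrix in \eqref{eq:final} is therefore obtained from $(\bX,\bY)$ by a bounded number of stably computable maps. Compute it to accuracy $\eta/2$. This takes $\cO(\log N)$ products, and none of the bounds used depends on $\bDe$.

\textit{(ii)} Apply Theorem~\ref{th:lu} to $\bB_{[n]}=\bL_0\bU$, and put $\bL=\bB\bU^{-1}$. Its top $n$ rows are $\bL_0$, so it is lower trapezoidal. Moreover, $\|\bL\|_F\le\kappa:=\sqrt{2n}\chi$. Define $\bX,\bDe,\bY$ as in line 3 of Algorithm~\ref{alg:main}. Then $\bX\bDe\bY^\top=\bD_1\bL\bU\bD_2=\bM$, and the nonzero entries are
\[
X_{ij}=\frac{d_i}{d_j}L_{ij}\quad(i\ge j),\qquad
(\bY^\top)_{ij}=\frac{e_j}{e_i}U_{ij}\quad(i\le j).
\]
Because the scalings are sorted, all these multipliers are at most $1$. Thus $\bX$ and $\bY$ are stably computable and have Frobenius norm at most $\kappa$. The same multipliers turn $\bL_0^{-1}$ into $\bX_{[n]}^{-1}$ and $\bU^{-1}$ into $\bY^{-\top}$, so these inverses also have Frobenius norm at most $\kappa$. Since $\sigma_{\min}(\bX)\ge\sigma_{\min}(\bX_{[n]})$, the singular values of $\bX$ and $\bY$ lie in $[1/\kappa,\kappa]$. Part (i) completes the proof.
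\end{proof}

\section{Proofs of Theorem \ref{th:backward} and Corollaries \ref{cor:one}, \ref{cor:rc} and \ref{cor:roots}}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Write $\bM=\bX\bDe$, where $\bX$ has unit columns. We use van der Sluis's argument~\cite{sluis}. For any scaling $\bD'$, we have $\|\bX\bD'\|_2\ge\|\bD'\|_2$ and $\sigma_{\min}(\bX\bD')\le\|\bD'\|_2\,\sigma_{\min}(\bX)$. Taking $\bD'=\bDe\bD$ gives $\sigma_{\min}(\bX)\ge1/\kappa_\star$. Also $\|\bX\|_2\le\sqrt n$. Apply Theorem~\ref{th:main}(i) with $\bY=\bI$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:backward}]
Sort the scalings. Draw $\bE$ with independent centered Gaussian entries of standard deviation $\sigma=\eps^2/\sqrt{mn}$. By Markov's inequality, $\Pr(\|\bE\|_F>\eps)\le\eps^2\le\eps/2$.

Fix $k\le n$ and one column of $(\bB+\bE)_{[k]}$, and condition on the other columns. Almost surely they span a hyperplane. The distance of the chosen column from this hyperplane is the absolute value of a Gaussian variable of variance $\sigma^2$. It is therefore at most $t$ with probability at most $t/\sigma$. Take $t=\eps\sigma/(2n^2)$. With probability at least $1-\eps/2$, all of the at most $n^2$ distances exceed $t$.

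The row norms of an inverse are the reciprocals of these distances. Thus $\|(\bB+\bE)_{[k]}^{-1}\|_2\le\sqrt n/t$ for all $k$. On the intersection of the two events, Theorem~\ref{th:main}(ii) applies to $(\bB+\bE)/2$ with $\chi=2\sqrt n/t\le4m^{7/2}/\eps^3$. By stability, the entries of $\bB$ and $\bE$ are needed only to $\cO(\log(m/\eps))$ bits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rc}]
Let $N=m\mu/\eps$ and $\bW=\bS+\bG$. For the analysis, order the rows and columns by the true scalings. Markov's inequality and the Gaussian density bound used above give an absolute constant $C$ such that, with probability at least $1-\eps/2$,
\[
\|\bW\|_F\le N^C,\qquad \min_{i,j}|W_{ij}|\ge N^{-C},\qquad \max_k\|\bW_{[k]}^{-1}\|_2\le N^C .
\]
Condition on this event. There is a constant $C'$ such that
\begin{equation}
\label{eq:cont}
\|\bE\|_2\le N^{-C'}\quad\Longrightarrow\quad
\|\Orth(\bD_1(\bW+\bE)\bD_2)-\Orth(\bM)\|_2\le\eps/2 .
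\end{equation}
Indeed, for large $C'$, both $\bW/(2N^C)$ and $(\bW+\bE)/(2N^C)$ are admissible for the program of Theorem~\ref{th:main}(ii) with $\chi=4N^{2C}$ and tolerance $\eps/4$. An exact run on the second input is a permitted perturbed run on the first. Its output is thus within $\eps/4$ of both polar factors.

Let $\bD_r$ and $\bD_c$ hold the row and column norms of $\bM$. The norm of row $i$ lies between $d_ie_1N^{-C}$ and $d_ie_1N^C$. The norm of column $j$ lies between $d_1e_jN^{-C}$ and $d_1e_jN^C$. Hence $\bP=\bD_1^{-1}\bD_r$ and $\bQ=\bD_c\bD_2^{-1}$ have condition number at most $N^{2C}$.

Multiply $\bD_r$, and with it $\bP$, by a scalar so that $\bB=\bD_r^{-1}\bM\bD_c^{-1}$ has unit Frobenius norm. Since $\bW=\bP\bB\bQ$, we have $\sigma_{\min}(\bP)\sigma_{\min}(\bQ)\le N^C$, and so $\|\bP\|_2\|\bQ\|_2\le N^{5C}$. For every $\bE'$,
\[
\bD_r(\bB+\bE')\bD_c=\bD_1(\bW+\bP\bE'\bQ)\bD_2 .
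\]
Apply Theorem~\ref{th:backward} to $(\bD_r,\bB,\bD_c)$ with tolerance $\min\{\eps/2,N^{-5C-C'}\}$, and use \eqref{eq:cont}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:roots}]
Let $N=n\kappa/\eps$ and $\bC_r=\bD^{-r/2}\bA^r\bD^{-r/2}$. We have $N^{-1}\bD\preceq\bA\preceq N\bD$. Since the square root is operator monotone, $\bC_r$ has spectrum in $[1/N,N]$ for $r=1,\frac12,\frac14,\dots$. The same is true of $\bC_{-r}=\bC_r^{-1}$.

We show that $\bC_{r/2}$ is stably computable from $\bC_r$. Compute the Cholesky factorization $\bC_r=\bR^\top\bR$ by Theorem~\ref{th:lu}, and $\bO=\Orth(\bR\bD^{r/2})$ by Theorem~\ref{th:main}(i). The Gram matrix of $\bR\bD^{r/2}$ is $\bA^r$, so $\bA^{r/2}=\bO^\top\bR\bD^{r/2}$. Therefore
\[
(\bC_{r/2})_{ik}=(\bO^\top\bR)_{ik}\,(D_{kk}/D_{ii})^{r/4}.
\]
For each pair $\{i,k\}$, use this formula in an order for which $D_{kk}\le D_{ii}$, and fill in the other entry by symmetry. All multipliers are then at most $1$.

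Repeat this $j$ times, invert by Lemma~\ref{lem:std} if $p<0$, and symmetrize. We obtain a symmetric $\widehat\bC$ with $\|\widehat\bC-\bC_p\|_2\le\eps/N$. Since $\bC_p\succeq N^{-1}\bI$, it follows that $(1-\eps)\bC_p\preceq\widehat\bC\preceq(1+\eps)\bC_p$. Multiply on both sides by $\bD^{p/2}$.
\end{proof}

\section{Proofs of Proposition \ref{prop:lower}}
\label{app:lower}

\begin{proof}
We use the standard degree argument. A product at most doubles the largest degree in the input entries, and entrywise instructions do not increase it. The outputs of a program with $k$ products are thus polynomials of degree at most $2^k$.

Let $0<\gamma\le1/2$, and let $P$ be a polynomial of degree $r$ with $|P(x)-\operatorname{sign}x|\le1/2$ for $\gamma\le|x|\le1$. We claim that
\begin{equation}
\label{eq:degree}
r\ge1/(12\gamma).
\end{equation}
We may assume $r\gamma\le1/4$. Put $\mu=\max_{[-1,1]}|P|$. Bernstein's inequality $|P'(x)|\le r\mu/\sqrt{1-x^2}$ gives $|P'|\le2r\mu$ on $[-\gamma,\gamma]$. Hence $\mu\le3/2+2r\gamma\mu\le3/2+\mu/2$, so $\mu\le3$. Then $1\le P(\gamma)-P(-\gamma)\le12r\gamma$, which is \eqref{eq:degree}.

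\textit{(i)} Let $\bB$ be the rectangular diagonal matrix with diagonal $(x,1,\dots,1)$, where $1/\chi\le|x|\le1$. It is admissible, and the $(1,1)$ entry of $\Orth(\bD_1\bB\bD_2)$ is $\operatorname{sign}x$. Apply \eqref{eq:degree} with $\gamma=1/\chi$.

\textit{(ii)} The identities $\bB\bB^\top=\diag(\bI+\bA\bA^\top,\bI+\bA^\top\bA)$ and $\bB'^\top\bB'=\bI+\bA^\top\bA$ give the condition bounds. Now take $\bA=x\bI$. Up to a simultaneous permutation of rows and columns, $\bD\bB\bD$ is a direct sum of copies of $\left(\begin{smallmatrix}x&-\delta\\\delta&\delta^2x\end{smallmatrix}\right)$. By \eqref{eq:2x2}, the $(1,1)$ entry of its polar factor is $x/\sqrt{x^2+\gamma^2}$ with $\gamma=2\delta/(1+\delta^2)$. For $\bD\bB'$, the same formula holds with $\gamma=\delta$.

For $|x|\ge\gamma$, this function is within $1-1/\sqrt2<3/10$ of $\operatorname{sign}x$. An output with error at most $1/5$ is therefore within $1/2$ of $\operatorname{sign}x$. Since $\gamma\le2\delta\le1/2$, \eqref{eq:degree} gives $2^k\ge1/(24\delta)$.
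\end{proof}

\section{Limitations}

The results are complexity bounds, and we report no experiments. The constants in Theorem~\ref{th:lu} are very large, so the program constructed here does not compete with five Newton--Schulz steps at present matrix sizes. Its cost grows like $\log(1/\eps)$, whereas Newton--Schulz has a $\log\log(1/\eps)$ term. We do not know whether the latter rate is attainable uniformly in the scalings, or whether the $\log m$ term is necessary. The deterministic algorithms take an upper bound on $\chi$ or $\kappa$ as input, and the lower bounds apply to product programs only. Finally, we do not claim that the exact polar factor is always the better training direction. Some of the reported benefit of MuonEq may come from the change of direction that {\method} removes.

\end{document}
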